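\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{comma,authoryear,open={(},close={)}}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\title{Algorithmic Transparency With Strategic Users:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When does a firm gain from disclosing a hiring algorithm that applicants can game? Wang, Huang, Jasin and Singh (2020) answer this question with a theorem covering seven regions of applicants' costs. We give a short, self-contained proof of all seven comparisons, with the same parameter ranges and thresholds. A single inequality, that less talented applicants never invest at a higher rate than talented ones, replaces the enumeration of strategy profiles. The proof also shows that the theorem needs a correction. In one region the profile originally used is not an equilibrium, and we recover the stated threshold at the true payoff-dominant equilibrium. In two other regions the stated comparison holds at the equilibria originally used, but these are not always payoff dominant, and it can reverse at the equilibrium that is.
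\end{abstract}

\section{Introduction}

A firm that screens applicants with an algorithm has an obvious reason for secrecy. A feature that is cheap to change and merely correlated with talent stops being informative once applicants learn that it counts. \citet{whjs2020}, henceforth WHJS, identify an opposing force. Without that feature, talented applicants may turn to education, which makes them more productive. The main theorem of WHJS (their Theorem 1) divides the costs of education into seven regions. It states that transparency never strictly helps the firm in regions $N1$, $N2$, $N3$ and $C3$, that it always helps in $C4$, and that it helps in $C1$ and $C2$ once the productivity of education passes explicit thresholds $\beta_1$ and $\beta_2$.

The original proof considers nine kinds of strategy profiles under each disclosure policy, works out ten cases in detail, ranks equilibria on four overlaps, and compares eight payoff formulas. We ask how much of this is needed.

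Our first result is that \textbf{all seven comparisons follow from one inequality and three short calculations.} In any equilibrium, low-talent agents acquire education at most as often as high-talent agents. This fixes the whole hiring rule under transparency, and all but two hiring probabilities under opacity. The opaque equilibria can then be read from two linear expressions. If nobody is educated, one number settles three regions. If every talented agent is educated, the opaque firm could copy the transparent hiring rule, which settles three more. In the last region, the firm's indifference gives the threshold directly.

Our second result is that \textbf{the theorem needs a qualification about which equilibrium is played.} WHJS select the equilibrium that both types of agents prefer, and they argue that the two types cannot both randomize. In fact they can. Such an equilibrium is what makes the claim for $C2$ true, since the profile that WHJS assign to $C2$ is not an equilibrium. But it is also the agents' preferred equilibrium in parts of $N3$ and $C3$, where it can reverse the comparison. The theorem is therefore false if payoff dominance is imposed in every region. We prove it at WHJS's own equilibria in six regions and at the payoff-dominant equilibrium in $C2$, and we determine what payoff dominance changes.

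Section \ref{Literature} reviews earlier work and Section \ref{Model} sets out the model. Section \ref{Analysis} proves the theorem, using two lemmas whose proofs are in the Appendix. Section \ref{Conclusion} concludes.

\section{Literature}\label{Literature}

The model, the regions, both thresholds, and the equilibria in Lemma \ref{opaque}(i), Lemma \ref{opaque}(ii) and Lemma \ref{transparent} are due to WHJS. We assume none of their results, and we know of no proof of their theorem by other authors. Their paper later appeared as \citet{whjs2023}. We have not had access to the full text of that version, so our comparisons and corrections concern the August 2020 preprint only.

\textbf{Signaling Games:} Education is a signal, as in \citet{spence}, and is also productive, as in \citet{weiss}. When the receiver sees an additional noisy signal, high types can rely on it and have less to gain from the costly one. This mechanism is studied by \citet{feltovich} and \citet{daley}. \citet{alos} find that employer learning permits mixed equilibria in which types pool on several signals. Our equilibrium in which both types randomize is an instance of the same phenomenon. What we add is its presence in the WHJS model and its effect on their theorem.

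\textbf{Strategic Classification:} \citet{hardt} design classifiers that withstand manipulation, and \citet{kleinberg} design rules that steer effort toward productive uses. The decision maker in those papers commits to a rule. Here, as in WHJS, the rule must be a best response to the agents' behavior.

\section{Model}\label{Model}

A firm faces a unit mass of agents. A share $\theta\in(0,1)$ has type $H$ and the rest have type $L$. The firm does not see types, but it sees two binary features. The causal feature is education, which costs $C_H$ for type $H$ and $C_L$ for type $L$, where $0<C_H<C_L$. The correlational feature is high with probability $\lambda$ for type $H$ and with probability $\mu=1-\lambda$ for type $L$, where $1/2\le\lambda<1$.\footnote{WHJS also allow $\lambda=1$. Then $N2$, $N3$, $C1$ and $C3$ are empty, and their claim for $C2$ is vacuous because $\beta_2=R>\beta$. In $N1$ and $C4$ education costs type $L$ more than the wage, so $y=0$ and $P_C=0$, and our proofs of Lemma \ref{opaque}(i), Lemma \ref{transparent} and these two comparisons apply unchanged.}

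In the \emph{opaque} scenario, agents choose education without knowing their correlational feature. Each ends in one of four states:
\begin{center}
\begin{tabular}{l|cc}
 & uneducated & educated\\ \hline
high correlational feature & $A$ & $B$\\
low correlational feature & $C$ & $D$
\end{tabular}
\end{center}
In the \emph{transparent} scenario, everyone games the correlational feature at negligible cost, so the only states are $E$ (uneducated) and $F$ (educated). The firm hires an agent in state $S$ with probability $P_S$, at a fixed wage $R$. We write $x$ and $y$ for the fractions of $H$ and $L$ agents who acquire education.

\subsection{The Firm's Utility}

An uneducated $L$ agent produces nothing. Talent adds $\alpha$ to output and education adds $\beta$. Put
\[
a=\theta(\alpha-R),\qquad b=(1-\theta)R,\qquad c=\theta(\alpha+\beta-R),\qquad d=(1-\theta)(R-\beta).
\]
Hiring all $H$ agents earns $a$ if they are uneducated and $c$ if they are educated. Hiring all $L$ agents loses $b$ or $d$, respectively. The profit $v_S$ from hiring everyone in state $S$ is therefore
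\begin{align*}
v_A&=\lambda a(1-x)-\mu b(1-y), & v_B&=\lambda cx-\mu dy,\\
v_C&=\mu a(1-x)-\lambda b(1-y), & v_D&=\mu cx-\lambda dy,\\
v_E&=a(1-x)-b(1-y), & v_F&=cx-dy.
\end{align*}
The firm's payoff is $\sum_S P_Sv_S$, summed over the states of the scenario. We call it $\Pi^O$ under opacity and $\Pi^T$ under transparency.

\subsection{The Agents' Utility}

We measure the agents' payoffs in units of $R$ and set $h=C_H/R$ and $\ell=C_L/R$. An agent's payoff is the probability of being hired, less the cost of any education. Under opacity, education raises that probability for the two types by
\[
g_H=\lambda(P_B-P_A)+\mu(P_D-P_C),\qquad g_L=\mu(P_B-P_A)+\lambda(P_D-P_C).
\]
Under transparency both gains equal $P_F-P_E$.

In an \emph{equilibrium}, each type acquires education if its gain exceeds its cost and declines if the gain falls short. The firm sets $P_S=1$ if $v_S>0$ and $P_S=0$ if $v_S<0$. Indifferent players may randomize. At an unoccupied state, the firm hires if and only if the state is an educated one. WHJS follow this convention in every equilibrium they construct.\footnote{Some convention is needed. Otherwise a refusal to hire educated agents would sustain $x=y=0$ at all costs.} An equilibrium is \emph{payoff dominant} if each type weakly prefers it to every other equilibrium. It is \emph{doubly mixed} if $0<x<1$ and $0<y<1$.

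\subsection{Additional Parametric Assumptions}

We keep the three assumptions of WHJS.

\begin{assumption}\label{as1}
$0<\beta<R<\alpha$.
\end{assumption}
\begin{assumption}\label{as2}
$\dfrac{(\theta\lambda+(1-\theta)\mu)R}{\theta\lambda}<\alpha<\dfrac{R}{\theta}$.
\end{assumption}
\begin{assumption}\label{as3}
$R-\theta\alpha<\beta<R-\dfrac{\theta\mu\alpha}{\theta\mu+(1-\theta)\lambda}$.
\end{assumption}

By Assumption \ref{as1}, the numbers $a,b,c,d$ are positive and $a<c$. After clearing denominators, Assumptions \ref{as2} and \ref{as3} read
\begin{equation}\label{signs}
\mu b<\lambda a,\qquad a<b,\qquad d<c,\qquad \mu c<\lambda d.
\end{equation}
In particular, $\mu<\lambda$.

\section{Analysis}\label{Analysis}

The seven regions of WHJS are the following parts of the set $0<h<\ell$. We take them to be open, since a point on a dividing line belongs to no single region.
\begin{center}
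\begin{tabular}{ll@{\qquad\qquad}ll}
$N1$: & $h>1$ & $C1$: & $h>\mu$ and $\lambda<\ell<1$\\
$N2$: & $h<\mu$ and $\ell>1$ & $C2$: & $h>\mu$ and $\ell<\lambda$\\
$N3$: & $\ell<\mu$ & $C3$: & $h<\mu<\ell<1$\\
 & & $C4$: & $\mu<h<1<\ell$
\end{tabular}
\end{center}

One observation serves both scenarios. Suppose $y\le x$. If anyone is educated, then $x>0$, and (\ref{signs}) gives $v_B,v_F>0$. If anyone is uneducated, then $y<1$, and (\ref{signs}) gives $v_C,v_E<0$. Together with the convention for unoccupied states, this shows that the firm's best response satisfies
\begin{equation}\label{rule}
y\le x\quad\Longrightarrow\quad P_B=P_F=1\ \text{ and }\ P_C=P_E=0.
\end{equation}

\subsection{Opaque Scenario}

Every equilibrium has $y\le x$. Indeed, if $y>x$, then (\ref{signs}) gives $v_A>0>v_D$, so $P_A=1$ and $P_D=0$. Hence $g_L\le0$, which contradicts $y>0$. By (\ref{rule}), the gains from education reduce to
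\begin{equation}\label{gains}
g_H=\lambda(1-P_A)+\mu P_D,\qquad g_L=\mu(1-P_A)+\lambda P_D.
\end{equation}
The next lemma is read from these two expressions in Appendix \ref{proof-opaque}.

\begin{lemma}\label{opaque}
The opaque scenario has the following equilibria.
\begin{enumerate}
\item[(i)] In $N1$, $C1$ and $C4$, there is a unique payoff-dominant equilibrium, and it has $x=y=0$.
\item[(ii)] In the other four regions, exactly one equilibrium has $x=1$. It has $P_A=0$, and in $N2$ it has $y=0$.
\item[(iii)] In those four regions, any further equilibrium is doubly mixed. If $\lambda h<\mu\ell$, there is none. If $\lambda h>\mu\ell$, there is exactly one. It has $v_A=v_D=0$, and both types strictly prefer it to the equilibrium in (ii).
\end{enumerate}
\end{lemma}

In $N2$ we have $\lambda h<\mu<\mu\ell$, so the equilibrium in (ii) is the only one. In $C2$ we have $\lambda h>\lambda\mu>\mu\ell$, so the doubly mixed equilibrium is payoff dominant.

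\subsection{Transparent Scenario}

Under transparency the firm hires exactly the educated agents. Appendix \ref{proof-transparent} gives the argument.

\begin{lemma}\label{transparent}
In each region the transparent equilibrium is unique, and a type acquires education if and only if its cost is below the wage. Thus $\Pi^T=0$ in $N1$, $\Pi^T=c$ in $N2$ and $C4$, and $\Pi^T=c-d$ in the other regions.
\end{lemma}

\subsection{The Firm's Decision on Algorithmic Transparency}\label{Decision}

The thresholds of WHJS are
\[
\beta_1=\lambda\theta(\alpha-R)-\mu(1-\theta)R+R-\theta\alpha,\qquad
\beta_2=R-\frac{\mu\alpha R}{\lambda(\alpha-R)+\mu R}.
\]
We make one comparison for each part of Lemma \ref{opaque}.

\begin{itemize}
\item \emph{Nobody is educated ($N1$, $C1$, $C4$).} The opaque firm earns $\Pi^O=v_A=\lambda a-\mu b$, which lies strictly between $0$ and $c$. So opacity wins in $N1$ and transparency wins in $C4$. In $C1$ we have $\Pi^T=c-d=\theta\alpha+\beta-R$, and hence $\Pi^T-\Pi^O=\beta-\beta_1$.

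\item \emph{Every $H$ agent is educated ($N2$, $N3$, $C3$).} In $N2$ the firm hires exactly the $H$ agents in both scenarios and earns $c$. In the other two regions,
\begin{equation}\label{copy}
\Pi^O=v_B+\max\{v_D,0\}\ \ge\ v_B+v_D=c-dy\ \ge\ c-d=\Pi^T.
\end{equation}
If $y<1$, the second inequality is strict. If $y=1$, the first is, because $v_D=\mu c-\lambda d<0$.

\item \emph{Both types randomize ($C2$).} Since $v_A=v_D=0$, we have $\Pi^O=v_B+v_D=cx-dy$. The equation $v_A=0$ also gives $1-x=(1-y)\mu b/(\lambda a)$. Therefore
\begin{equation}\label{mixed}
\Pi^T-\Pi^O=c(1-x)-d(1-y)=\frac{1-y}{\lambda a}\,(\mu bc-\lambda ad).
\end{equation}
This has the sign of $\beta-\beta_2$, because $y<1$ and
\[
\mu bc-\lambda ad=\theta(1-\theta)\bigl(\lambda(\alpha-R)+\mu R\bigr)(\beta-\beta_2).
\]
\end{itemize}

We have proved the following theorem.

\begin{theorem}\label{main}
Evaluate the opaque scenario at its payoff-dominant equilibrium in $N1$, $N2$, $C1$, $C2$ and $C4$, and at its equilibrium with $x=1$ in $N3$ and $C3$. The firm strictly prefers opacity in $N1$, $N3$ and $C3$, is indifferent in $N2$, and strictly prefers transparency in $C4$. It strictly prefers transparency in $C1$ if and only if $\beta>\beta_1$, and in $C2$ if and only if $\beta>\beta_2$.
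\end{theorem}

This contains every comparison in Theorem 1 of WHJS. Outside $C2$, the equilibria are exactly theirs. In $N3$ and $C3$, Lemma \ref{opaque} shows that their equilibrium is the only one that is not doubly mixed, and the only one of any kind when $\lambda h<\mu\ell$.

\subsection{The Effect of Equilibrium Selection}\label{Selection}

This subsection is not needed for Theorem \ref{main}. It explains why the first sentence of that theorem cannot be replaced by the selection in Lemma 1 of WHJS. Two steps in their argument fail.

First, WHJS assign to $C2$ a profile with $0<x<1$ and $y=0$ (their opaque case 4). There $P_D=1$, so (\ref{gains}) gives $g_L\ge\lambda>\ell$, and $L$ agents would deviate. The cause is a reversed inequality. For $\ell<1$, their incentive constraints imply $(1-h)/(1-\ell)\ge\lambda/\mu$, whereas their Appendix A.1 has $\le$.

Second, WHJS discard doubly mixed profiles (their case 9) on the ground that type $L$ would need a better chance of being hired than type $H$. Indifference requires only that type $L$ have the larger \emph{gain} from education. By (\ref{gains}), this happens whenever $P_A+P_D>1$.

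These steps matter when $\beta>\beta_2$, and admissible values of this kind always exist. As $\beta$ crosses the interval in Assumption \ref{as3}, the ratio $d/c$ falls continuously from $1$ to $\mu/\lambda$. The condition $\beta>\beta_2$ says that $d/c<\mu b/(\lambda a)$, and this bound lies strictly between $\mu/\lambda$ and $1$ by (\ref{signs}).

Finally, (\ref{copy}) holds for the equilibrium of Lemma \ref{opaque}(ii) whenever $\ell<1$, and (\ref{mixed}) holds for the equilibrium of Lemma \ref{opaque}(iii) whenever $\lambda h>\mu\ell$. This gives the next proposition.

\begin{prop}\label{selection}
The threshold $\beta_2$ lies strictly inside the interval in Assumption \ref{as3}. Moreover:
\begin{enumerate}
\item If doubly mixed equilibria are discarded, the firm strictly prefers opacity throughout $C2$, even when $\beta>\beta_2$.
\item If they are kept and the payoff-dominant equilibrium is played, then in the parts of $N3$ and $C3$ where $\lambda C_H>(1-\lambda)C_L$, the firm strictly prefers transparency if and only if $\beta>\beta_2$.
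\end{enumerate}
\end{prop}

For example, let $R=1$, $\theta=1/2$, $\lambda=3/4$, $\alpha=3/2$ and $\beta=1/2$. All three assumptions hold, and $\beta_2=2/5$. The costs $(C_H,C_L)=(0.2,0.4)$ lie in $C3$, where transparency earns the firm $1/4$. The two opaque equilibria are as follows.
\begin{center}
\begin{tabular}{cccc|ccc}
$x$ & $y$ & $P_A$ & $P_D$ & payoff of $H$ & payoff of $L$ & $\Pi^O$\\ \hline
$1$ & $2/3$ & $0$ & $0.2$ & $0.6$ & $0$ & $1/3$\\
$3/5$ & $2/5$ & $0.9$ & $0.5$ & $0.675$ & $0.225$ & $1/5$
\end{tabular}
\end{center}
WHJS use the first. Both types prefer the second, and against it the firm prefers transparency. All four states are occupied in both equilibria, so neither relies on the convention for unoccupied states.

\section{Conclusion}\label{Conclusion}

\subsection{Summary of Results}

The inequality $y\le x$ determines four of the firm's six hiring probabilities. After that, three short calculations give all seven comparisons of WHJS. Their threshold $\beta_2$ is correct although the profile behind it is not an equilibrium in $C2$. Equation (\ref{mixed}) shows why: the sign of the comparison depends only on the ratio $(1-x)/(1-y)$, and the firm's indifference in state $A$ gives that ratio the same value in their profile and in ours.

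\subsection{Implications for Managers}

The correction strengthens the case for transparency made by WHJS. When agents coordinate on the equilibrium they prefer and $\beta>\beta_2$, disclosure pays in $C2$ and also in parts of $N3$ and $C3$. It can therefore pay even when education is cheap for everyone, provided that the two types face similar costs.

\appendix
\section{Mathematical Appendix}

\subsection{Proof of Lemma \ref{opaque}}\label{proof-opaque}

Every equilibrium, and every profile constructed below, has $y\le x$. So $P_B=1$, $P_C=0$, and (\ref{gains}) applies throughout. Put $m=\mu b/(\lambda a)$ and $k=\mu c/(\lambda d)$. Both lie in $(0,1)$ by (\ref{signs}), and
\[
v_A=\lambda a\,[\,1-x-m(1-y)\,],\qquad v_D=\lambda d\,(kx-y).
\]

\noindent\textbf{Part (i).} These regions have $h>\mu$ and $\ell>\lambda$. At $x=y=0$ the firm sets $P_A=P_D=1$, so $g_H=\mu<h$ and $g_L=\lambda<\ell$. This is an equilibrium, and the two types earn $\lambda$ and $\mu$. In any equilibrium, uneducated agents earn at most these amounts because $P_C=0$. Educated agents earn strictly less, because $1-h<\lambda$ and $1-\ell<\mu$. Every other equilibrium has educated agents, so this one alone is payoff dominant.

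\medskip\noindent\textbf{Part (ii).} If $x=1$, state $A$ contains no $H$ agents, so $P_A=0$. Then $g_L=\mu+\lambda P_D$, and $v_D$ has the sign of $k-y$. If $\ell<\mu$, this forces $y=1$ and $P_D=0$. If $\ell>1$, it forces $y=0$ and $P_D=1$. If $\mu<\ell<1$, then $y>k$ would give $P_D=0$ and hence $y=0$, while $y<k$ would give $P_D=1$ and hence $y=1$. So $y=k$, and type $L$'s indifference gives $P_D=(\ell-\mu)/\lambda\in(0,1)$. In each case the firm and type $L$ are best responding. So is type $H$, because these regions have $h<1$ and
\[
g_H=\lambda+\mu P_D\ \ge\ g_L\ \ge\ \min\{\ell,1\}\ >\ h.
\]

\noindent\textbf{Part (iii).} Consider an equilibrium with $x<1$. If $y=0$, then $P_D=1$, so $h\ge g_H\ge\mu$ and $\ell\ge g_L\ge\lambda$. This is impossible in the four regions. Hence $0<y\le x<1$, and both types are indifferent. With $s=1-P_A$ and $t=P_D$, this means $\lambda s+\mu t=h$ and $\mu s+\lambda t=\ell$, that is,
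\[
s=\frac{\lambda h-\mu\ell}{\lambda-\mu},\qquad t=s+\frac{\ell-h}{\lambda-\mu}.
\]
If $\lambda h<\mu\ell$, then $s<0$ and no such equilibrium exists.

Let $\lambda h>\mu\ell$. Then $0<s<t$. Also $t<1$, since $t\ge1$ would give $h>\mu$ and $\ell>\lambda$. The firm thus randomizes in both $A$ and $D$, which is optimal exactly when $v_A=v_D=0$. These equations have the unique solution $x=(1-m)/(1-mk)$ and $y=kx$, which satisfies $0<y<x<1$. So there is exactly one doubly mixed equilibrium.

It remains to compare it with the equilibrium in (ii). Since $\ell=\mu s+\lambda t<1$, each type acquires education with positive probability in both equilibria. In both, the types therefore earn $\lambda+\mu P_D-h$ and $\mu+\lambda P_D-\ell$. These payoffs increase strictly with $P_D$, and $t=(\ell-\mu s)/\lambda$ exceeds the value $\max\{0,(\ell-\mu)/\lambda\}$ found in (ii). \hfill$\square$

\subsection{Proof of Lemma \ref{transparent}}\label{proof-transparent}

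The two types have the same gain from education and $h<\ell$, so $y>0$ implies $x=1$. Hence $y\le x$, and (\ref{rule}) gives $P_F=1$ and $P_E=0$. The gain is then $1$, so a type acquires education exactly when its cost, $h$ or $\ell$, is below $1$. Conversely, this behavior has $y\le x$, so by (\ref{rule}) it is an equilibrium. The firm earns $v_F=cx-dy$. \hfill$\square$

\end{document}
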